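# Bernstein-type Inequalities with the Exact Variance under Near-Epoch Dependence: A Transition between Effective Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper makes two contributions on bounded, possibly nonstationary arrays that are near-epoch dependent (NED) on an $\alpha$-mixing field. The Bernstein-type inequalities of Yuan and Spindler (2022) use an upper bound for the variance of the sum. We ask by what factor their linear term must grow if the exact variance is used instead. The remainder may be any power of the sample size $N$ times any positive power of the dependence coefficients. First, we answer the question for effective dimension three or more: every positive power of $N$ suffices, and no factor $N^{o(1)}$ does. The lower bound comes from lattice fields that are $\beta$-mixing of any prescribed algebraic order. Second, we show that a power of $\log N$ suffices when the effective dimension is at most two, for irregular locations and arbitrary infill.

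## 1 Introduction

A random field is *near-epoch dependent* (NED) if it is well approximated by local functions of a mixing field. Jenish and Prucha (2012) adapted this notion to irregularly spaced locations, and Xu and Lee (2018) proved an exponential inequality in that setting. Yuan and Spindler (2022) obtained Bernstein-type inequalities that allow infill sampling. Their bounds depend on the *effective dimension* $d_2$, the number of directions in which the sampling region expands. For a sum $S_N$ of $N$ centred variables bounded by $A$, their Theorem 1 has the shape

$$
\mathbb P(|S_N|>x)\le C\exp\Big(-\frac{x^2}{C(N\mathbf V+ABx)}\Big)+\text{remainder}. \tag{1}
$$

Here $B$ bounds the number of locations in a block, and the remainder involves the dependence coefficients at the scale of a block.

For independent summands, Bernstein's inequality has $\operatorname{Var}(S_N)$ in place of $N\mathbf V$. The quantity $\mathbf V$ is built from marginal variances and absolute covariances, so it ignores cancellation. For example, the horizontal first differences of an i.i.d. field on a square grid have a sum with variance of order $\sqrt N$, while $N\mathbf V$ is of order $N$.

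We ask how far (1) can be improved in this respect. If $N\mathbf V$ is replaced by $\operatorname{Var}(S_N)$, by what factor $\ell_N$ must the term $ABx$ be multiplied? In (1) the effective dimension changes only the block volume and the constants, so one might expect a single answer for all $d_2$. Instead, the answer changes between $d_2=2$ and $d_2=3$.

Our first contribution concerns $d_2\ge3$. There a sequence $\ell_N\geq 1$ works **if and only if**

$$
\liminf_{N\to\infty}\frac{\log\ell_N}{\log N}>0 .
$$

Necessity follows from an example. For any $K$ and $\gamma$, we construct bounded lattice fields in which any two non-adjacent sets of variables are independent up to $N^{-\gamma}$ in total variation. The variance $v_N$ of the sum is at least a positive power of $N$. Nevertheless, the sum exceeds $\sqrt{Kv_N\log N}$ with probability at least $N^{-1/K}$, where a Gaussian variable would do so with probability about $N^{-K/2}$.

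Our second contribution is that $\ell_N=(\log N)^C$ works when $d_2\le2$, with no assumption on the growth of the variance. We know of no earlier exact-variance inequality of this generality for planar mixing fields, and of no earlier example separating them from fields in higher dimensions in this respect.

Section 2 gives the assumptions and makes the question precise. Section 3 states the main results, and Section 4 applies them to geometric and algebraic dependence. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Locations and Dependence

### 2.1 Sampled Locations

**Assumption 1.** The set $\Gamma_N\subset\mathbb R^{d_2}\times[0,H_0]^{d-d_2}$ consists of $N\ge3$ deterministic points at mutual distances at least $d_0>0$.

This is the single-slab setting of Assumption 3 in Yuan and Spindler (2022). The spacing $d_0$ may tend to zero at any rate.

For $r>0$, partition $\mathbb R^{d_2}$ into a grid of half-open cubes of side $3r$. A *block* is the product of such a cube with $[0,H_0]^{d-d_2}$. Let $B(r)$ be the largest number of locations in a block. A volume comparison gives

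$$
B(r)\le C_d\,(1+r/d_0)^{d_2}(1+H_0/d_0)^{d-d_2}. \tag{2}
$$

### 2.2 Dependence Conditions

Let $\epsilon=(\epsilon_s)_{s\in\Gamma_N}$ be a random field, and let $\mathcal F_s(r)=\sigma(\epsilon_u:\|u-s\|\le r)$.

**Assumption 2.** The real variables $Z_s$, $s\in\Gamma_N$, are centred and satisfy $|Z_s|\le A$. There are numbers $A(N)>0$ and $\tau\ge0$, and positive non-increasing functions $\psi_Z,\psi_\epsilon$, such that

$$
\|Z_s-\mathbb E[Z_s\mid\mathcal F_s(r)]\|_1\le A(N)\psi_Z(r),\qquad
\alpha(\epsilon_U,\epsilon_W)\le(|U|+|W|)^\tau\psi_\epsilon(\operatorname{dist}(U,W))
$$

for all $s$, all $r>0$ and all disjoint $U,W\subset\Gamma_N$.

Here $\alpha$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over events $E,F$ generated by the two families. The assumption covers $L^p$-NED for every $p\ge1$. We write

$$
S_N=\sum_{s\in\Gamma_N}Z_s,\qquad v_N=\operatorname{Var}(S_N),\qquad
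\delta_N(r)=N^\tau\psi_\epsilon(r)+\frac{A(N)}A\psi_Z(r).
$$

**Definition 1 (Admissible factor).** A sequence $\ell_N\ge1$ is *admissible in effective dimension $d_2$* if there is a constant $C\ge1$ such that

$$
\mathbb P\Big(|S_N|>C\big(\sqrt{v_Nt}+\ell_NAB(r)t\big)\Big)\le Ce^{-t}+CN^C\delta_N(r)^{1/C} \tag{3}
$$

for all $N$, all locations and fields satisfying Assumptions 1 and 2, all $r>0$ and all $t\ge1$.

Up to constants, (3) is (1) with denominator $v_N+\ell_NAB(r)x$. We allow a generous remainder because this strengthens the lower bound.

Grouping the variables by blocks reduces the upper bounds to a lattice problem. On $\mathbb Z^{d_2}$ we write $|\cdot|$ for the maximum norm. Two sets are *separated* if their distance in this norm is at least $2$.

**Definition 2 (Lattice array).** An *$(N,\delta)$-array* is a family $(X_i)_{i\in\mathbb Z^{d_2}}$ of centred variables bounded by $1$, at most $N$ of which are not identically zero, such that $\alpha(X_U,X_W)\le\delta$ for all separated $U,W$. We write $S=\sum_iX_i$ and $v=\mathbb ES^2$.

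**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $N^2\delta_N(r)\le1$. Then there is an $(N,\delta)$-array with $\delta=N^\tau\psi_\epsilon(r)$ such that*

$$
A^2B(r)^2v\le v_N+2A^2,\qquad
\mathbb P\big(|S_N-AB(r)S|>A\big)\le N\frac{A(N)}A\psi_Z(r).
$$

## 3 Exact-Variance Inequalities for NED

Bernstein-type inequalities under strong mixing generally use a proxy for the variance. Merlevède, Peligrad and Rio (2009) use a sum of absolute covariances for sequences. Valenzuela-Domínguez, Krebs and Franke (2017) use marginal bounds and mixing coefficients for lattice fields. Corollary 3 of Yuan and Spindler (2022) uses the largest block variance times the number of blocks.

More is known about the exact variance in dimension one. Janson (2021) proved a central limit theorem for $m$-dependent arrays under Lindeberg's condition alone. Hafouta (2021) obtained moment bounds and moderate deviations for $\phi$-mixing arrays whose variance grows arbitrarily slowly. For dependency graphs of bounded degree, Janson (1988) showed that bounded summands obey a central limit theorem once the variance is a positive power of $N$. His argument uses the theorem of Marcinkiewicz (1939) that the exponential of a polynomial of degree above two is not a characteristic function. Michelen and Sahasrabudhe (2019) developed quantitative forms of this principle.

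### 3.1 Approach and Results

Our example exploits the fact that the exponential of a polynomial can be the Fourier transform of a signed measure whose negative part is very small.

**Theorem 1.** *Let $d_2\ge3$, $K\ge1$ and $\gamma\ge2$, and let $N\ge N_0(K,\gamma,d_2)$. Put $L=\lfloor N^{1/d_2}\rfloor$, and let $\Gamma_N$ be any set of $N$ points with*

$$
\{1,\dots,L\}^{d_2}\subset\Gamma_N\subset\{1,\dots,L+1\}^{d_2}.
$$

*There is a centred field $(Z_s)_{s\in\Gamma_N}$, bounded by $1$, with the following properties.*

1. *If $U,W\subset\Gamma_N$ are at Euclidean distance greater than $1$, the law of $(Z_U,Z_W)$ is within $N^{-\gamma}$ of the product of its marginals in total variation.*
2. *$v_N\ge N^{c_K/(\log\gamma)^2}$, where $c_K>0$ depends only on $K$.*
3. *$\mathbb P\big(S_N>\sqrt{Kv_N\log N}\big)\ge N^{-1/K}$.*

The diameter of $\Gamma_N$ is at most $N$. Hence, with $\epsilon=Z$, this field satisfies Assumption 2 with

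$$
A=A(N)=1,\qquad\tau=0,\qquad\psi_Z(r)=\psi_\epsilon(r)=r^{-\gamma}. \tag{4}
$$

The example needs neither infill nor irregular spacing. It does not contradict (1), which uses a variance proxy.

The idea is to start from a Gaussian field whose covariance is close to the lattice Laplacian. Its coordinates have variance of order one, but they nearly cancel in the sum. At each site we formally add an independent perturbation with a *signed* law, chosen to give the sum a Poisson-like tail. In dimension three or more, the Gaussian field conceals where the perturbations were added. The result is close to a field in which they are spread evenly over the box, and that field has an almost positive law.

The next theorem matches this lower bound.

**Theorem 2.** *For every $d_2\ge1$ and $\eta>0$ there is a constant $C=C(d_2,\eta)$ such that, under Assumptions 1 and 2, for all $r>0$ and $t\ge1$,*

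$$
\mathbb P\Big(|S_N|>C\big(\sqrt{v_Nt}+N^\eta AB(r)t\big)\Big)\le Ce^{-t}+C\big(N^2\delta_N(r)\big)^{1/10}.
$$

In the plane, large contributions cannot be concealed in this way. A smooth bump has bounded Dirichlet energy at every scale. Consequently, the fluctuations that cancel in the total sum add only a bounded amount to the variance of a smoothly weighted local sum. This permits a much stronger inequality.

**Theorem 3.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2 with $d_2\le2$, for all $r>0$ and $t\ge1$,*

$$
\mathbb P\Big(|S_N|>C\big(\sqrt{v_Nt}+(\log N)^CAB(r)t\big)\Big)\le e^{-t}+N^{14}\delta_N(r).
$$

**Corollary 1.** *If $d_2\le2$, some power of $\log N$ is admissible. If $d_2\ge3$, a sequence $\ell_N\ge1$ is admissible if and only if $\liminf_N\log\ell_N/\log N>0$.*

The proofs borrow several ideas. Theorem 2 combines a standard cluster expansion (see Scott and Sokal, 2005), a differential equation for the characteristic function in the manner of Tikhomirov (1980), and the Marcinkiewicz argument. In Theorem 3, choosing blocks according to variance has a one-dimensional precursor in Hafouta (2021), and squaring tail probabilities follows Hoffmann-Jørgensen (1974). Smooth planar statistics with small variance are also the main tool in the rigidity results of Ghosh and Peres (2017).

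## 4 Applications to Geometric and Algebraic NED

For locations in a strip or a planar slab, Corollary 1 of Yuan and Spindler (2022) has an exact-variance version. The price is a fixed additional power of the logarithm.

**Corollary 2 (Geometric decay).** *Suppose Assumptions 1 and 2 hold with $d_2\le2$ and $d_0\le1$. Suppose also that $\psi_Z(r),\psi_\epsilon(r)\le e^{-br^\gamma}$ and $A(N)\le AN^\kappa$, where $b,\gamma>0$ and $\kappa\ge0$. Then, for every $\Theta>0$ and $t\ge1$,*

$$
\mathbb P\Big(|S_N|>C\sqrt{v_Nt}+C'Ad_0^{-d}(\log N)^{C+d_2/\gamma}\,t\Big)\le e^{-t}+N^{-\Theta}.
$$

*Here $C$ is absolute, and $C'$ depends only on $d,H_0,b,\gamma,\tau,\kappa$ and $\Theta$.*

Proofs of uniform convergence rates typically need a bound of the form

$$
\mathbb P\big(|S_N|>\sqrt{Kv_N\log N}\big)\le N^{-1}. \tag{5}
$$

Under algebraic decay, the variance required for (5) differs sharply between the two cases.

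**Corollary 3 (Algebraic decay).** *Consider locations and fields satisfying Assumptions 1 and 2 with (4), $d_0=1$ and $\gamma\ge2$.*

1. *There is an absolute constant $K$ such that, for $d_2\le2$ and $N\ge N_0(\gamma,d,H_0)$, inequality (5) holds whenever $v_N\ge N^{K/\gamma}$.*
2. *For $d_2\ge3$, every $K>1$ and all large $N$, inequality (5) fails for some such field with $v_N\ge N^{c_K/(\log\gamma)^2}$.*

Thus, for this fixed $K$, a decay order $\gamma=K/\eta$ guarantees (5) in the plane whenever $v_N\ge N^\eta$, for small $\eta>0$. In effective dimension three, the same guarantee requires $\gamma\ge\exp\sqrt{c_K/\eta}$.

## 5 Discussion and Conclusion

In the framework of Yuan and Spindler (2022), using the exact variance costs at most a power of $\log N$ in effective dimensions one and two. From dimension three on, the cost is a power of $N$, whose exponent can be made arbitrarily small by enlarging the constants.

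Three questions remain open here. We do not determine whether the logarithmic factor in Theorem 3 is needed. We do not claim that the order $(\log\gamma)^{-2}$ in Theorem 1 is optimal. Finally, our examples are triangular arrays with algebraic mixing, so they do not rule out smaller factors for a fixed stationary field or under a fixed geometric mixing rate.

## References

Borgs, C., Chayes, J., Kahn, J., & Lovász, L. (2013). Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms, 42*, 1–28.

Ghosh, S., & Peres, Y. (2017). Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. *Duke Mathematical Journal, 166*, 1789–1858.

Hafouta, Y. (2021). Convergence rates in the functional CLT for α-mixing triangular arrays. arXiv:2107.02234.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica, 52*, 159–186.

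Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications, 7*, 349–382.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability, 16*, 305–312.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Janson, S. (2021). A central limit theorem for m-dependent variables. arXiv:2108.12263.

Jenish, N., & Prucha, I. R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. *Journal of Econometrics, 170*, 178–190.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift, 44*, 612–618.

Merlevède, F., Peligrad, M., & Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V* (pp. 273–292). IMS.

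Michelen, M., & Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

Scott, A. D., & Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics, 118*, 1151–1261.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications, 25*, 790–809.

Valenzuela-Domínguez, E., Krebs, J. T. N., & Franke, J. E. (2017). A Bernstein inequality for spatial lattice processes. arXiv:1702.02023.

Xu, X., & Lee, L.-F. (2018). Sieve maximum likelihood estimation of the spatial autoregressive Tobit model. *Journal of Econometrics, 203*, 96–112.

Yuan, Z., & Spindler, M. (2022). Bernstein-type inequalities and nonparametric estimation under near-epoch dependence. arXiv:2208.11433.

## Appendix A: Proof Related to Section 2

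**Proof of Proposition 1.** Put $Z_s^r=\mathbb E[Z_s\mid\mathcal F_s(r)]$. Let $X_i$ be the sum of $Z_s^r/(AB(r))$ over block $i$. These variables are centred and bounded by $1$. Separated families of blocks involve sets of innovations at distance at least $r$, with total cardinality at most $N$. Hence $(X_i)$ is an $(N,\delta)$-array.

Let $\zeta=A(N)\psi_Z(r)/A$ and $S^r=AB(r)S$. Then $\mathbb E|S_N-S^r|\le NA\zeta$, and Markov's inequality gives the second bound. Since $|S_N+S^r|\le2NA$, we also have $|\mathbb E(S^r)^2-v_N|\le2N^2A^2\zeta\le2A^2$. ∎

## Appendix B: Proofs Related to Section 3

### B.1 The example

Fix an integer $m\ge30$ with $m\equiv2\pmod4$. Put $R=60m^2+2$ and

$$
P(z)=\frac{z^2}2+\sum_{j=1}^{R/2}\frac{z^{2j}}{(2j)!}+\Big(\frac z{3m^2}\Big)^m,\qquad q(u)=P(iu).
$$

A Taylor polynomial of the cosine whose degree is $2$ modulo $4$ lies below the cosine. Hence

$$
q(u)\le-\frac{u^2}2-\Big(\frac u{3m^2}\Big)^m\qquad(u\in\mathbb R). \tag{6}
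$$

Also $q(0)=0$ and $q''(0)=-2$. For $\lambda>0$, let $f_\lambda$ be the real even Schwartz function with $\int e^{iux}f_\lambda(x)\,dx=e^{\lambda q(u)}$. Write $f_\lambda^\pm$ for its positive and negative parts.

**Lemma 1.** *We have $\sup_{\lambda>0}\int|f_\lambda|<\infty$. If $27\le a\le m$, then for all sufficiently large $\lambda$,*

$$
\int f_\lambda^-+\int_{|x|>\lambda P'(m)}|f_\lambda|\le e^{-\lambda2^m/5},\qquad
\int_{\lambda a}^\infty f_\lambda^+\ge e^{-2\lambda a^{4/3}}.
$$

**Proof.** Constants in this proof may depend on $m$. We have $q(u)\le-c(u^2+u^R)$ and $|q'(u)|\le C(|u|+|u|^{R-1})$. For $\lambda\le1$, these bounds give

$$
\|e^{\lambda q}\|_2^2\le C\lambda^{-1/R},\qquad\|(e^{\lambda q})'\|_2^2\le C\lambda^{1/R}.
$$

For $\lambda\ge1$ the same holds with $2$ in place of $R$. The first claim follows from Plancherel's identity and Carlson's inequality $\|f\|_1^2\le C\|f\|_2\|xf\|_2$.

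**Step 1** (Decay on vertical segments). Let $z=y+iu$ with $0\le y\le m$ and $|u|\le6m^2$. We claim that

$$
\operatorname{Re}P(z)-P(y)\le-u^2/4,\qquad\text{and}\qquad \operatorname{Re}P(z)-P(y)\le-2^{m-1}\ \text{ if }|u|=6m^2. \tag{7}
$$

The first term of $P$ contributes $-u^2/2$.

The second term is $\cosh z-1$ minus a remainder. Since $|z|\le R/8$, the second derivative of that remainder has modulus at most $2(e/8)^R\le1/4$. Its first derivative at $y$ is real, and $\operatorname{Re}\cosh z\le\cosh y$. So the second term contributes at most $u^2/8$.

If $|u|\le m^2$, the second derivative of the third term has modulus at most $1/4$, so this term also contributes at most $u^2/8$. If $|u|\ge m^2$, the angle between $z$ and the imaginary axis is at most $1/m$. The third term then has real part at most $-\frac12(|z|/3m^2)^m$. This proves (7).

**Step 2** (Contour shift). Let $0\le y\le m$ and $x\ge\lambda P'(y)$. In the formula

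$$
f_\lambda(x)=\frac1{2\pi i}\int_{i\mathbb R}e^{\lambda P(z)-zx}\,dz,
$$

move the part with $|\operatorname{Im}z|\le6m^2$ to the line $\operatorname{Re}z=y$. Convexity gives $\lambda P(y')\le y'x$ for $0\le y'\le y$. So (7) controls the horizontal segments, and (6) controls the two remaining half-lines. Uniformly in $x$ and $y$,

$$
f_\lambda(x)=\frac{e^{\lambda P(y)-yx}}{2\pi}\int_{-6m^2}^{6m^2}e^{\lambda[P(y+iu)-P(y)]-iux}\,du+O\big(e^{-\lambda2^{m-1}}\big). \tag{8}
$$

The integral is real by symmetry. Put $I(y)=yP'(y)-P(y)$. For $x=\lambda P'(y)$, substitute $u=w/\sqrt\lambda$ and use (7) for domination. The first term of (8) is then

$$
(1+o(1))\,\big(2\pi\lambda P''(y)\big)^{-1/2}e^{-\lambda I(y)}>0, \tag{9}
$$

uniformly in $y\in[0,m]$.

For $x\ge\lambda P'(m)$, take $y=m$ and note that $I(m)\ge P(m)\ge m^m/m!\ge2^{m-1}$. Thus $f_\lambda^-$ everywhere, and $|f_\lambda|$ outside $[-\lambda P'(m),\lambda P'(m)]$, are at most $Ce^{-\lambda2^{m-1}}$. Two integrations by parts also give $|f_\lambda(x)|\le C\lambda^2/x^2$. The minimum of these two bounds has integral at most $C\lambda e^{-\lambda2^m/4}$, which proves the upper bound.

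Finally, $P'(y)\ge y^3/6$. The solution of $P'(y)=a$ therefore satisfies $y\le(6a)^{1/3}<m$ and $I(y)\le6^{1/3}a^{4/3}<2a^{4/3}<2^{m-1}$. Integrating (8) and (9) over $[\lambda a,\lambda a+1]$ gives the lower bound. ∎

**Proof of Theorem 1.**

**Step 1** (Parameters). Put $a=27K^3$. Let $m$ be the least integer congruent to $2$ modulo $4$ with $m\ge a$ and $2^m\ge2a^2(\gamma+5)$. Then $R\le C_K(\log\gamma)^2$. Set

$$
\lambda=\frac{4K\log N}{a^2},\qquad k=N^{1/(20R)},\qquad\varepsilon=N^{-\gamma-5},\qquad J=\lceil10(\gamma+5)\rceil.
$$

The upper bound in Lemma 1 is then at most $\varepsilon$, and the lower bound equals $N^{-8/(9K)}$. From now on, constants may depend on $K,\gamma,d_2$, and $N$ is large.

We work on the box $\{1,\dots,L\}^{d_2}$, which has $n=L^{d_2}\sim N$ sites, and put $Z_s=0$ elsewhere. Let $D$ be the nearest-neighbour graph Laplacian of the box. For $\xi\in\mathbb R^n$ with average $\bar\xi$, define

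$$
\Sigma=D+\frac{\lambda k^2}n\mathrm{Id},\qquad g(\xi)=e^{-\langle\xi,\Sigma\xi\rangle/2},
$$

$$
\mathcal L(\xi)=\frac\lambda n\sum_sq(k\xi_s),\qquad\mathcal E(\xi)=\mathcal L(\xi)-\lambda q(k\bar\xi).
$$

Let $e_J(x)=\sum_{j=0}^Jx^j/j!$. Let $\mu$ be the signed measure on $\mathbb R^n$ with Fourier transform

$$
\hat\mu(\xi)=g(\xi)\,e_J(\mathcal E(\xi))\,e^{\lambda q(k\bar\xi)}. \tag{10}
$$

It has total mass one.

If $F$ is the Fourier transform of a finite signed measure, $\|F\|$ denotes the total variation norm of that measure. This norm is submultiplicative, and it does not increase under linear substitutions in $\xi$.

**Step 2** (The polynomial $\mathcal E$ is small). For a polynomial $p(\xi)=\sum_j\langle p_j,\xi^{\otimes j}\rangle$ with symmetric tensors $p_j$, put

$$
|p|_\Sigma=\sum_j\big\|(\Sigma^{-1/2})^{\otimes j}p_j\big\|_{\mathrm{HS}}.
$$

This norm is submultiplicative, because symmetrization is a contraction.

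Let $p$ be real and even, and let $\sigma\in\{1/2,1\}$. Then $p\,g^\sigma$ is the Fourier transform of a measure with a real polynomial density $h$ relative to $\mathcal N(0,\sigma\Sigma)$. The Hermite component of $h$ of degree $j$ has $L^2$ norm $\sqrt{j!\,\sigma^{-j}}\,\|(\Sigma^{-1/2})^{\otimes j}p_j\|_{\mathrm{HS}}$. Gaussian hypercontractivity states that $\|h\|_J\le(J-1)^{\deg h/2}\|h\|_2$ (Janson, 1997, Theorem 5.10). So for $\deg p\le R(J+1)$,

$$
\|p\,g^\sigma\|\le\|h\|_J\le C|p|_\Sigma. \tag{11}
$$

Let $G=\Pi\Sigma^{-1}\Pi$, where $\Pi$ is the projection onto the orthogonal complement of the constants. The eigenvalues of $D$ are

$$
\sum_{l=1}^{d_2}4\sin^2\frac{\pi j_l}{2L}\ge\frac{4\|j\|^2}{L^2},\qquad j\in\{0,\dots,L-1\}^{d_2}.
$$

Its normalized eigenvectors are products of cosines, with squared entries at most $2^{d_2}/n$. Since $d_2\ge3$,

$$
G_{ss}\le\frac Cn\sum_{j\ne0}\frac{L^2}{\|j\|^2}\le C,\qquad
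\frac1{n^2}\sum_{s,s'}G_{ss'}^2\le\frac{L^2\operatorname{tr}G}{n^2}\le Cn^{-1/3}.
$$

This is the only place where $d_2\ge3$ is used.

For $2\le l\le R$, it follows that

$$
\Big|\frac1n\sum_s(\xi_s-\bar\xi)^l\Big|_\Sigma^2=\frac1{n^2}\sum_{s,s'}G_{ss'}^l\le Cn^{-1/3}.
$$

Also $|\bar\xi|_\Sigma=(\lambda k^2)^{-1/2}\le1$. In Taylor's formula the linear term averages to zero, so

$$
\mathcal E(\xi)=\lambda\sum_{l=2}^R\frac{k^l}{l!}\,q^{(l)}(k\bar\xi)\,\frac1n\sum_s(\xi_s-\bar\xi)^l.
$$

Consequently,

$$
|\mathcal E|_\Sigma\le C\lambda k^Rn^{-1/6}\le N^{-1/10}. \tag{12}
$$

**Step 3** (A bounded field close to $\mu$). Write $\mu=\mu_1*\mu_2$. Here $\hat\mu_1=g\,e_J(\mathcal E)$, and $\mu_2$ is the image of $f_\lambda(x)\,dx$ under $x\mapsto kx\mathbf 1/n$.

By (11) and (12), $\mu_1$ has density $1+h$ relative to $\mathcal N(0,\Sigma)$, with $\|h\|_J\le CN^{-1/10}$. Its negative part has mass at most $\mathbb E|h|^J\le C\varepsilon$. By Lemma 1, the negative part of $\mu_2$ has mass at most $\varepsilon$. Thus $\mu$ is within $C\varepsilon$ of the positive symmetric measure $\mu_1^+*\mu_2^+$.

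Outside a set of $\mu_2^+$-mass $\varepsilon$, all coordinates have modulus at most $k\lambda P'(m)/n\le1$. Since $\Sigma_{ss}\le2d_2+1$, the Cauchy–Schwarz inequality gives

$$
\mu_1^+\big(\max_s|y_s|>\log N-1\big)\le C\sqrt n\,e^{-c(\log N)^2}\le\varepsilon.
$$

Let $(Y_s)$ have as its law the normalized restriction of $\mu_1^+*\mu_2^+$ to $[-\log N,\log N]^n$. This law is symmetric and lies within $C\varepsilon$ of $\mu$. Put $Z_s=Y_s/\log N$. The field $Z$ is centred and bounded by $1$.

**Step 4** (Mixing). For $0\le\theta\le1$, define

$$
F_\theta=g^{1/2}\,e_J(\theta\mathcal E)\,e^{\theta\lambda q(k\bar\xi)},\qquad
\mathcal R_\theta=\frac{\theta^J}{J!}\,g^{1/2}\,\mathcal E^{J+1}\,e^{\theta\lambda q(k\bar\xi)}.
$$

Differentiation gives $\partial_\theta F_\theta=\mathcal LF_\theta-\mathcal R_\theta$. By Lemma 1, (11) and (12), we have $\|F_\theta\|\le C$ and $\|\mathcal R_\theta\|\le C\varepsilon$, uniformly in $\theta$.

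Let $U,W$ be at Euclidean distance greater than $1$. Let $\xi$ and $\xi'$ range over vectors supported in $U$ and $W$, respectively. Then

$$
g(\xi+\xi')=g(\xi)g(\xi'),\qquad\mathcal L(\xi+\xi')=\mathcal L(\xi)+\mathcal L(\xi').
$$

Consider

$$
H_\theta(\xi,\xi')=F_{1-\theta}(\xi+\xi')\,F_\theta(\xi)\,F_\theta(\xi').
$$

The first identity gives $H_0=\hat\mu(\xi+\xi')$ and $H_1=\hat\mu(\xi)\hat\mu(\xi')$. By the second, the terms containing $\mathcal L$ cancel in $\partial_\theta H_\theta$. Each of the three remaining terms contains a factor $\mathcal R$. Integrating in $\theta$ gives $\|H_1-H_0\|\le C\varepsilon$.

So the marginal of $\mu$ on $U\cup W$ is within $C\varepsilon$ of the product of its marginals on $U$ and $W$. By Step 3, the same holds for the law of $Z$. This proves property 1.

**Step 5** (The sum). Since $\mathcal E(u\mathbf 1)=0$, formula (10) gives

$$
\hat\mu(u\mathbf 1)=\exp\big(\lambda q(ku)-\lambda k^2u^2/2\big). \tag{13}
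$$

Let $Y=\sum_sY_s$, and take $u=N^{-2}$. Because $|uY|\le N^{-1}\log N$ and $\varepsilon=o(u^2)$,

$$
(1+o(1))\,\mathbb EY^2=\frac{2\,\mathbb E(1-\cos uY)}{u^2}=(3+o(1))\lambda k^2.
$$

Hence $v_N=\mathbb EY^2/(\log N)^2\ge k$, which proves property 2.

By (13), the sum of the coordinates divided by $k$ has, under $\mu$, the signed law $f_\lambda*\mathcal N(0,\lambda)$. Therefore

$$
\mathbb P(Y>k\lambda a)\ge\tfrac12N^{-8/(9K)}-C\varepsilon\ge N^{-1/K}.
$$

Finally, $(k\lambda a)^2=4K\lambda k^2\log N\ge K\,\mathbb EY^2\log N$. This proves property 3. ∎

### B.2 The upper bound in every dimension

From now on we use the following covariance inequality (Ibragimov, 1962). If $F,F'$ are real functions of two separated parts of an $(N,\delta)$-array, then

$$
|\operatorname{Cov}(F,F')|\le4\delta\|F\|_\infty\|F'\|_\infty.
$$

For complex functions the inequality holds with constant $16$.

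**Proof of Theorem 2.** The claim is trivial if $N^2\delta_N(r)>1$. By Proposition 1, it suffices to show for $(N,\delta)$-arrays that

$$
\mathbb P\big(|S|>C(\sqrt{vt}+N^\eta t)\big)\le Ce^{-t}+C(N^2\delta)^{1/10}. \tag{14}
$$

**Step 1** (Cluster expansion). Let $I$ be the set of indices with $X_i\not\equiv0$. Join two indices if $|i-j|=1$, and put $\Delta=3^{d_2}$. In this proof $U$ always denotes a non-empty connected subset of $I$. We write $U^+$ for $U$ together with its neighbours, so that $|U^+|\le\Delta|U|$.

In a graph of maximum degree at most $\Delta$, a vertex lies in at most $(e\Delta)^{l-1}$ connected sets of size $l$ (Borgs et al., 2013). Hence

$$
\sum_{U\ni i}(5\Delta)^{-|U|}\le\frac1{2\Delta}. \tag{15}
$$

For $|z|\le z_0=1/(11\Delta)$, put $f_U=\prod_{i\in U}(e^{zX_i}-1)$ and $w_U=\mathbb Ef_U$. Then $|f_U|\le(10\Delta)^{-|U|}$. For $W\subset I$, define

$$
\Xi_W=\sum_{W'\subset W}\ \prod_{U\text{ a component of }W'}w_U,\qquad
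M_W=\mathbb E\exp\Big(z\sum_{i\in W}X_i\Big).
$$

For $i\in W$, sorting the subsets by the component of $i$ gives

$$
\Xi_W=\Xi_{W\setminus\{i\}}+\sum_{i\in U\subset W}w_U\,\Xi_{W\setminus U^+}. \tag{16}
$$

By induction on $|W|$, we have $\Xi_W\ne0$ and $|\Xi_W/\Xi_{W\setminus\{i\}}-1|\le1/(2\Delta)$. Indeed, the induction hypothesis gives

$$
|\Xi_{W\setminus U^+}/\Xi_{W\setminus\{i\}}|\le\big(1-\tfrac1{2\Delta}\big)^{-\Delta|U|}\le2^{|U|},
$$

and (15) closes the induction.

Thus $\Lambda=\log\Xi_I$ is analytic, with $|\Lambda|\le N$ on $|z|\le z_0$. It has an expansion $\Lambda(z)=\sum_{j\ge2}a_jz^j$ with real coefficients. Since $2a_2=\sum_{|i-j|\le1}\mathbb EX_iX_j$,

$$
|2a_2-v|\le4N^2\delta. \tag{17}
$$

**Step 2** (Comparison with the characteristic function). Let $z$ be purely imaginary. Expanding $\prod_i(1+(e^{zX_i}-1))$ and using the covariance inequality shows that $M_W$ satisfies (16) up to an error of at most $16\delta$. Put

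$$
b_W=M_{I\setminus W}-M_I\,\Xi_{I\setminus W}/\Xi_I,\qquad b=\max_W2^{-|W|/\Delta}|b_W|.
$$

Then $b_\emptyset=0$. For $i\notin W$,

$$
|b_{W\cup\{i\}}|\le|b_W|+\sum_{i\in U\subset I\setminus W}|w_U|\,|b_{W\cup U^+}|+16\delta.
$$

By (15), $b\le2^{-1/\Delta}(1+\frac1{2\Delta})\,b+16\delta$. The coefficient of $b$ is less than one, so $b\le C\delta$.

Differentiating the expansions over components gives

$$
\Xi_I'=\sum_Uw_U'\,\Xi_{I\setminus U^+},\qquad
M_I'=\sum_U\mathbb E\Big[f_U'\exp\Big(z\sum_{i\notin U^+}X_i\Big)\Big].
$$

Here $|f_U'|\le|U|(10\Delta)^{1-|U|}$, so $\sum_U2^{|U|}\|f_U'\|_\infty\le5N$ by (15). Therefore

$$
|M_I'-\Lambda'M_I|\le\sum_U|w_U'|\,|b_{U^+}|+CN\delta\le CN\delta. \tag{18}
$$

Put $\Phi(\rho)=\sum_j|a_j|\rho^j$. In Steps 3 and 4 we assume that

$$
t\ge1,\qquad N^2\delta\le e^{-10t},\qquad0<\rho\le z_0/2,\qquad\Phi(\rho)\le t. \tag{19}
$$

Integrating the derivative of $M_Ie^{-\Lambda}$ and using (18), we then obtain

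$$
|\mathbb Ee^{iuS}-e^{\Lambda(iu)}|\le Ce^{-8t}\qquad(|u|\le\rho). \tag{20}
$$

**Step 3** (A tail bound). Let $l=\lceil t\rceil$ and $0\le\theta\le\theta_0=\rho/(2e^2l)$. Up to sign, $4^l\,\mathbb E\sin^{2l}(\theta S/2)$ is the central difference at zero, of order $2l$ and step $\theta$, of $u\mapsto\mathbb Ee^{iuS}$. Its nodes lie in $[-\rho/2,\rho/2]$. By (20) and Cauchy's estimate for $e^\Lambda$,

$$
\mathbb E\sin^{2l}(\theta S/2)\le Ce^{-8t}+(2l\theta/\rho)^{2l}e^t\le Ce^{-3t}.
$$

If $|S|\ge2\pi/\theta_0$, the average of $\sin^{2l}(\theta S/2)$ over $\theta\in[0,\theta_0]$ is at least $c/\sqrt l$. Hence

$$
\mathbb P(|S|>200t/\rho)\le Ce^{-2t}. \tag{21}
$$

**Step 4** (A consequence of positivity). Let $\tilde M(z)=\mathbb E[e^{zS};\,|S|\le200t/\rho]$. The function $\tilde M-e^\Lambda$ is bounded by $2e^{200t}$ on the disc $|z|\le\rho$. By (20) and (21), it is bounded by $Ce^{-2t}$ on the vertical diameter.

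Choose an absolute $c_0>0$ such that, in either half-disc, the semicircle has harmonic measure at most $1/202$ from every point with $|z|\le c_0\rho$. The two-constants theorem gives $|\tilde M-e^\Lambda|\le Ce^{-t}$ at these points. Since $|\tilde M(z)|\le\tilde M(\operatorname{Re}z)$ and $\Lambda(\operatorname{Re}z)\ge-t$,

$$
\operatorname{Re}\Lambda(z)\le\Lambda(\operatorname{Re}z)+C\qquad(|z|\le c_0\rho). \tag{22}
$$

**Step 5** (The quadratic term). Put $\rho_N=z_0N^{-\eta}/2$. We claim that there is $K=K(d_2,\eta)\ge1$ such that, under (19),

$$
\rho\le\rho_N\ \text{ and }\ \Phi(\rho)=t\ge K\quad\Longrightarrow\quad|a_2|\rho^2\ge t/K. \tag{23}
$$

Otherwise there is a sequence of such arrays and parameters with $t\to\infty$ and $|a_2|\rho^2/t\to0$. The Taylor coefficients of $\Lambda(\rho z)/t$ have $\ell^1$ norm one. For $j\ge1/\eta$, the $j$th has modulus at most $N^{1-\eta j}2^{-j}\le2^{-j}$. A subsequence of these coefficient sequences therefore converges in $\ell^1$.

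The limit is a function $\Lambda_*(z)=cz^j+O(z^{j+1})$ with real $c\ne0$ and $j\ge3$. By (22), $\operatorname{Re}\Lambda_*(z)\le\Lambda_*(\operatorname{Re}z)$ near zero. Thus $c\cos(j\varphi)\le c\cos^j\varphi$ for all $\varphi$. This fails at $\varphi=2\pi/j$ if $c>0$, and at $\varphi=\pi/j$ if $c<0$. The contradiction proves (23).

Now let $t_1=\frac1{10}\log(1/(N^2\delta))$, and suppose $K\le t\le t_1$. Take the largest $\rho\le\rho_N$ with $\Phi(\rho)\le t$. Either $\rho=\rho_N$, or (17) and (23) give $t/\rho\le\sqrt{K(v+4)t}$. In both cases, (21) yields

$$
\mathbb P\big(|S|>C(\sqrt{vt}+N^\eta t)\big)\le Ce^{-2t}.
$$

For $t>t_1\ge K$, use this bound at $t_1$. If $\min(t,t_1)<K$, inequality (14) holds after enlarging $C$. ∎

### B.3 The upper bound in the plane

Throughout this subsection, $(X_i)$ is an $(N,\delta)$-array on $\mathbb Z^2$ with $0<\delta\le N^{-10}$, and $N$ exceeds a large absolute constant. All constants are absolute. We begin with a version of the usual blocking bound.

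**Lemma 2.** *Let $Y_1,\dots,Y_m$, with $m\le N^3$, be centred and bounded by $N$. Suppose each $Y_j$ is a function of $X_{Q_j}$, and that the sets $Q_j$ fall into $16$ classes of pairwise separated sets. Suppose that $\sum_j\mathbb EY_j^2\le V$, and that for some $b\ge1$ and $\varepsilon>0$,*

$$
\mathbb P(|Y_j|>bt)\le e^{-t}+\varepsilon\qquad(t\ge1,\ 1\le j\le m).
$$

*Then, for $t\ge1$,*

$$
\mathbb P\Big(\Big|\sum_jY_j\Big|>C\big(\sqrt{Vt}+bt\log N\big)\Big)\le e^{-t}+2m\varepsilon+N^8\delta.
$$

**Proof.** We may assume $2m\varepsilon<1$. Put $Y_j'=0$ if $|Y_j|>b\max(1,\log(1/\varepsilon))$. Otherwise obtain $Y_j'$ by rounding $Y_j$ towards zero to a multiple of $1/m$.

Outside an event of probability at most $2m\varepsilon$, the two sums differ by at most $1$. By Cauchy–Schwarz, $\sum_j|\mathbb EY_j'|\le\sqrt V+1$. Also $\mathbb P(|Y_j'|>bt)\le2e^{-t}$ for $t\ge1$.

Each $Y_j'$ takes at most $3mN$ values. Given the preceding variables of its class, the conditional probability of each value is within $2\delta$ in $L^1$ of its unconditional probability. So replacing the variables of a class by independent copies changes the probability of any event by at most $3mN\delta$ per variable. The total over all classes is at most $N^8\delta$.

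For $|\theta|\le1/(20b\log N)$, splitting at $|Y_j'|=20b\log N$ gives

$$
\mathbb Ee^{\theta Y_j'}\le1+\theta\,\mathbb EY_j'+\theta^2\big(e\,\mathbb EY_j^2+b^2N^{-3}\big).
$$

Apply Chernoff's bound to the independent copies in each class, and add the $16$ bounds. ∎

For a function $\chi$ on $\mathbb Z^2$, write $Y(\chi)=\sum_i\chi(i)X_i$. For a finite non-empty set $Q$, put

$$
g_Q=\mathbb E[S\mid X_Q],\qquad T(Q)=\mathbb Eg_Q^2+N^{-5}|Q|.
$$

The quantity $T(Q)$ increases with $Q$. It measures how much of the variance of $S$ is explained by the variables in $Q$.

Scales $\rho$ will be powers of two, $\rho\geq 1$. Let $Q(a,\rho)=\{i:|i-a|<\rho\}$. Let $\mathcal C(a,\rho)$ be the class of $\rho^{-1}$-Lipschitz functions that vanish outside $Q(a,\rho)$. These functions are bounded by $1$.

**Lemma 3.** *If $Q_1,\dots,Q_m\subset Q$ are pairwise separated, then*

$$
\sum_jT(Q_j)\le2T(Q). \tag{24}
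$$

*If $\chi\in\mathcal C(a,\rho)$, then*

$$
\mathbb EY(\chi)^2\le C\big(1+T(Q(a,\rho))\big). \tag{25}
$$

**Proof.** Expand $\mathbb E(g_Q-\sum_jg_{Q_j})^2\ge0$, using $\mathbb Eg_Qg_{Q_j}=\mathbb Eg_{Q_j}^2$. At most $N$ of the $g_{Q_j}$ are non-zero, and each is bounded by $N$. Their cross terms therefore total at most $4N^4\delta\le N^{-5}\le T(Q)$. This proves (24).

For (25), use the identity

$$
\mathbb EY(\chi)^2=\mathbb E[S\,Y(\chi^2)]-\frac12\sum_{i,j}(\chi(i)-\chi(j))^2\,\mathbb EX_iX_j.
$$

In the last sum, $O(\rho^2)$ adjacent pairs contribute at most $\rho^{-2}$ each. This is where the dimension is used. The remaining pairs contribute at most $16N^2\delta$ in total.

We have $\chi^2/2\in\mathcal C(a,\rho)$, and $S$ may be replaced by $g_{Q(a,\rho)}$ in the first term. Hence $s=\sup_{\chi\in\mathcal C(a,\rho)}\|Y(\chi)\|_2$ satisfies $s^2\le2s\sqrt{T(Q(a,\rho))}+C$. This gives (25). ∎

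For $b\in\rho\mathbb Z^2$, define the *hat* of scale $\rho$ and node $b$ by

$$
\theta_{\rho,b}(i)=\prod_{l=1}^2\big(1-|i_l-b_l|/\rho\big)_+.
$$

Its support is $Q(b,\rho)$, and $\theta_{\rho,b}/2\in\mathcal C(b,\rho)$. The hats of a given scale sum to one. Two of them have separated supports if their nodes are at distance at least $2\rho$. Bilinear interpolation gives

$$
\theta_{2\rho,a}=\sum_b\theta_{2\rho,a}(b)\,\theta_{\rho,b}, \tag{26}
$$

where nine terms are non-zero.

The next lemma shows that the additive constant in (25) contributes almost nothing to the tails. Put

$$
\Psi(\chi,x)=\mathbb E\big[Y(\chi)^2;\,|Y(\chi)|>x\big].
$$

**Lemma 4.** *There are constants $C_1,x_0\ge1$ and $c_1>0$ such that, with $\omega(x)=\exp(-(x/x_0)^{c_1})$,*

$$
\Psi(\chi,x)\le C_1\big(T(Q(a,2\rho))+\omega(x)\big)
$$

*for all $a$ and $\rho$, all $\chi\in\mathcal C(a,\rho)$ and all $x>0$.*

**Proof.** Write $Y=Y(\chi)$ and $T=T(Q(a,2\rho))$. Let $k\ge256$ be a power of two, to be fixed in Step 3. Suppose $\rho>k$, and put $\rho'=\rho/k$. The constants in Steps 1 and 2 do not depend on $k$.

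**Step 1** (One large region or two). Let $b$ range over the nodes of scale $\rho'$ with $\chi\theta_{\rho',b}\not\equiv0$. There are at most $9k^2$ of them. The squares $Q(b,8\rho')$ lie in $Q(a,2\rho)$ and fall into $256$ classes of pairwise separated sets. By (24),

$$
\sum_bT(Q(b,8\rho'))\le512\,T. \tag{27}
$$

Put $y=x/(36k^2)$, $Y_b=Y(\chi\theta_{\rho',b})$ and $E_b=\{|Y_b|>y\}$. Define

$$
W_b=\sum_{|b'-b|\le\rho'}Y_{b'},\qquad
R_b=\sum_{|b'-b|>\rho'}|Y_{b'}|1_{E_{b'}},\qquad
V=\sum_b\mathbb E[Y_b^2;E_b].
$$

Then $|Y-W_b|\le x/4+R_b$. Each term of $R_b$ depends on a set separated from the one that determines $E_b$. Since $\sum_b\mathbb P(E_b)\le V/y^2$, Cauchy–Schwarz and the covariance inequality give

$$
\sum_b\mathbb E[R_b^2;E_b]\le Ck^6\big(x^{-2}V^2+N^2\delta\big). \tag{28}
$$

Let $F_b=E_b\cap\{|W_b|>x/2\}$. If $|Y|>x$, then some $E_b$ occurs. For that $b$ we have $\frac34|Y|\le|W_b|+R_b$, and if $F_b$ fails then $R_b\ge|Y|/4$. Therefore

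$$
\Psi(\chi,x)\le32\sum_b\big(\mathbb E[W_b^2;F_b]+\mathbb E[R_b^2;E_b]\big). \tag{29}
$$

**Step 2** (A single large region affects the total sum). Let $\mathcal G_b$ be generated by the variables in $Q(b,2\rho')$. Both $W_b$ and $E_b$ are $\mathcal G_b$-measurable.

Let $\phi_b$ be a $(2\rho')^{-1}$-Lipschitz function with values in $[0,1]$, equal to $1$ for $|i-b|\le2\rho'$ and to $0$ for $|i-b|\ge4\rho'$. The function $(\chi-\chi(b))\phi_b$ is $3/\rho$-Lipschitz. So it equals $(12/k)\chi_b$ for some $\chi_b\in\mathcal C(b,4\rho')$. Hence

$$
\mathbb E[Y\mid\mathcal G_b]=\chi(b)\,g_{Q(b,2\rho')}+\frac{12}k\,\mathbb E[Y(\chi_b)\mid\mathcal G_b]+e_b,
$$

where $e_b$ is the conditional expectation of $Y((\chi-\chi(b))(1-\phi_b))$. That sum involves only sites separated from $Q(b,2\rho')$, so $\mathbb Ee_b^2\le16N^2\delta$.

We now use three facts:

- $|W_b|\le|\mathbb E[Y\mid\mathcal G_b]|+x/4+\mathbb E[R_b\mid\mathcal G_b]$.
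- $(12/k)|Y(\chi_b)|\le x/8$ whenever $|Y(\chi_b)|\le2x$.
- $3x/8\le\frac34|W_b|$ on $F_b$.

Together they give

$$
\tfrac14|W_b|1_{F_b}\le|g_{Q(b,2\rho')}|+|e_b|+\mathbb E\Big[\tfrac{12}k|Y(\chi_b)|1_{\{|Y(\chi_b)|>2x\}}+R_b1_{E_b}\,\Big|\,\mathcal G_b\Big].
$$

Square this inequality, apply Jensen's inequality, and use (27)–(29). For large $N$ we have $k^6N^2\delta\le N^{-5}\le T$. We obtain

$$
\Psi(\chi,x)\le C_2\Big(T+k^{-2}\sum_b\Psi(\chi_b,2x)+k^6x^{-2}V^2\Big). \tag{30}
$$

**Step 3** (Induction on the scale). Choose the constants in the following order.

1. Take $k$ so large that $512\,C_2k^{-2}\le1/4$.
2. Define $c_1$ by $(432k^2)^{c_1}=2$. Then $\omega(y/12)^2=\omega(x)$.
3. Take $\kappa\ge1$ such that $36\,C_2\,\omega(2x)\le\omega(x)$ for $x\ge\kappa x_0$.
4. Take $C_1\ge4C_2$ so large that (25) implies the lemma whenever $x\le\kappa x_0$ or $T\ge1$.

None of these choices depends on $x_0$, which is chosen last and is at least $4k^2$.

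It remains to treat $x>\kappa x_0$ and $T<1$. If $\rho\le k$, then $|Y|\le4k^2$ and $\Psi(\chi,x)=0$. If $\rho>k$, apply the induction hypothesis at scale $4\rho'$ to $\chi_b$ and to $\chi\theta_{\rho',b}/12$. Both belong to $\mathcal C(b,4\rho')$. By (27),

$$
\sum_b\Psi(\chi_b,2x)\le C_1\big(512\,T+9k^2\omega(2x)\big),\qquad
V\le144\,C_1\big(512\,T+9k^2\omega(y/12)\big).
$$

Each of the first two terms on the right of (30) is therefore at most $\frac14C_1(T+\omega(x))$. Moreover, $V^2\le Ck^4C_1^2(T+\omega(x))$. So the third term satisfies the same bound once $x_0$ is large enough. This completes the induction. ∎

**Proof of Theorem 3.** By Proposition 1, it suffices to prove for $(N,\delta)$-arrays that

$$
\mathbb P\big(|S|>C(\sqrt{vt}+(\log N)^Ct)\big)\le e^{-t}+N^{14}\delta. \tag{31}
$$

An array on $\mathbb Z$ can be placed on a line of $\mathbb Z^2$. Inequality (31) is trivial if $\delta>N^{-10}$. For bounded $N$ it follows from $|S|\le N$. So the standing assumptions of this subsection apply.

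In each coordinate, shorten every gap longer than $2$ between consecutive occupied values to length $2$. This preserves separation of occupied sites. We may therefore assume that the array vanishes outside $[1,2N]^2$. Let $\rho_*$ be the power of two in $[2N,4N)$. We use only the $O(\log N)$ scales $\rho\le\rho_*$.

Call a hat $\theta_{\rho,a}$ *heavy* if $\rho>1$ and $T(Q(a,2\rho))>(\log N)^2$. Call it *light* otherwise. This classification is deterministic.

**Step 1** (Tails of light hats). Put $z=2x_0(5\log N)^{1/c_1}$, so that $\omega(z/2)=N^{-5}$. Say that a hat $\theta$ is *active* if $|Y(\theta)|>z$. By Lemma 4,

$$
\mathbb P(\theta_{\rho',b}\text{ is active})\le2C_1\,T(Q(b,2\rho')).
$$

Fix a light hat $\theta_{\rho,a}$ with $\rho>1$. For $\rho'\le\rho$, let $n_{\rho'}$ be the number of active hats of scale $\rho'$ supported in $Q(a,\rho)$. The corresponding squares $Q(b,2\rho')$ lie in $Q(a,2\rho)$ and fall into $16$ separated classes. By (24), $\mathbb En_{\rho'}\le C(\log N)^2$. At most $4N$ hats of one scale can ever be active, so Lemma 2 applies to the centred indicators. It gives

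$$
\mathbb P\big(n_{\rho'}>Ct(\log N)^2\big)\le e^{-t}+N^9\delta\qquad(t\ge1). \tag{32}
$$

Starting from $\theta_{\rho,a}$, repeatedly expand every active hat by (26). Hats of scale one are never active, so the procedure stops. It expresses $\theta_{\rho,a}$ as a non-negative combination of at most $1+9\sum_{\rho'}n_{\rho'}$ distinct inactive hats. Evaluating at their nodes shows that every coefficient is at most one. Thus

$$
|Y(\theta_{\rho,a})|\le z\Big(1+9\sum_{\rho'}n_{\rho'}\Big).
$$

Apply (32) at every scale, with $t\log N$ in place of $t$. With $b_N=Cz(\log N)^4$, we obtain

$$
\mathbb P\big(|Y(\theta_{\rho,a})|>b_Nt\big)\le e^{-t}+N^{10}\delta\qquad(t\ge1). \tag{33}
$$

This bound is trivial for hats of scale one, so it holds for every light hat.

**Step 2** (A partition of unity by light hats). For a heavy hat, $Q(a,2\rho)$ must meet $[1,2N]^2$. It therefore lies in $Q_*=Q(0,20N)$, and $T(Q_*)\le v+1$. By (24), each scale has at most $32(v+1)/(\log N)^2$ heavy hats. Their total number is at most $C(v+1)/\log N$.

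Let $\mathcal H_\rho$ be the set of nodes of heavy hats of scale at most $\rho$. Define

$$
\varphi_\rho=\sum_{a\in\rho\mathbb Z^2:\ \operatorname{dist}(a,\mathcal H_\rho)\le2\rho}\theta_{\rho,a}\quad(\rho\le\rho_*),\qquad\varphi_{2\rho_*}=1.
$$

Then $\varphi_1=0$. If $\operatorname{dist}(a,\mathcal H_\rho)\le2\rho$, then $\varphi_{2\rho}(a)=1$. By (26),

$$
1=\sum_{\rho\le\rho_*}(\varphi_{2\rho}-\varphi_\rho)
=\sum_{\rho\le\rho_*}\ \sum_{a\in\rho\mathbb Z^2:\ \operatorname{dist}(a,\mathcal H_\rho)>2\rho}\varphi_{2\rho}(a)\,\theta_{\rho,a}. \tag{34}
$$

Keep the non-zero terms whose supports meet $[1,2N]^2$. Their hats are light, and their coefficients lie in $(0,1]$.

At most four retained hats have scale $\rho_*$. The node of a retained hat of scale $\rho<\rho_*$ is within $6\rho$ of $\mathcal H_{2\rho}$. So each heavy hat accounts for a bounded number of terms per scale. The number of retained terms is therefore $m\le C(v+1)\le N^3$.

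Every point in the support of a retained hat of scale $\rho$ is farther than $\rho$ from $\mathcal H_\rho$. If $\rho<\rho_*$, it is also within $7\rho$ of $\mathcal H_{2\rho}$. Hence retained hats whose scales differ by a factor of at least $16$ have separated supports. Sorting by $\log_2\rho$ modulo $4$ and by $a/\rho$ modulo $2$ gives $16$ classes of pairwise separated supports.

**Step 3** (Conclusion). By (34), $S$ is the sum of the $m$ variables $\varphi_{2\rho}(a)Y(\theta_{\rho,a})$. Each satisfies (33). By (25), and by (24) within each class, their variances sum to at most

$$
C\big(m+T(Q_*)\big)\le C(v+1).
$$

Lemma 2, with $b=b_N$ and $\varepsilon=N^{10}\delta$, gives (31). ∎

**Proof of Corollary 1.** Theorems 2 and 3 give both sufficiency claims.

For necessity, let $d_2\ge3$ and suppose that (3) holds with a constant $C$. Put $K=4C^2$. Choose $\gamma\ge2$ so large that

$$
\eta:=\frac{c_K}{2(\log\gamma)^2}-\frac{d_2C(C+2)}\gamma>0.
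$$

Apply (3) to the field of Theorem 1, with the coefficients (4), $t=\log N$ and $r=N^{C(C+2)/\gamma}$. The right side of (3) is at most $C/N+2C/N^2$. For large $N$ this is smaller than $N^{-1/K}$.

By property 3, the threshold in (3) must therefore exceed $2C\sqrt{v_N\log N}$. Hence $\ell_NB(r)\log N\ge\sqrt{v_N\log N}$. Since $B(r)\le(4r)^{d_2}$, property 2 gives

$$
\ell_N\ge4^{-d_2}N^\eta(\log N)^{-1/2}
$$

for all large $N$. ∎

## Appendix C: Proofs Related to Section 4

**Proof of Corollary 2.** In Theorem 3, take

$$
r=\big((\Theta+\tau+\kappa+15)\,b^{-1}\log N\big)^{1/\gamma}.
$$

Then $N^{14}\delta_N(r)\le N^{-\Theta}$. By (2), $B(r)\le C'd_0^{-d}(\log N)^{d_2/\gamma}$. ∎

**Proof of Corollary 3.** For part 1, take $t=2\log N$ and $r=N^{16/\gamma}$ in Theorem 3. The probability bound is $3N^{-2}\le N^{-1}$. By (2), the linear term of the threshold is $O(N^{32/\gamma}(\log N)^{C+1})$. If $v_N\ge N^{65/\gamma}$, this is $o(\sqrt{v_N})$. So $K=\max(65,3C^2)$ works.

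Part 2 follows from Theorem 1 and (4), since $N^{-1/K}>N^{-1}$. ∎
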